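# A short proof of the cube-root rate for the distribution of a random change point in Poisson spike trains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cell is observed in $n$ independent trials. In each trial its spikes form a Poisson process whose intensity jumps, at an unobserved random time, from one positive value to a different one. Ritov, Raz and Bergman showed that if this time has a bounded density, which is bounded away from zero on some interval, then the optimal rate for estimating its distribution function is $n^{1/3}$. We give a short, self-contained proof, which needs only the upper bound on the density. The rate is attained by a histogram calibrated by its own two end bins, with the intensities unknown. It cannot be improved, in the local minimax sense, at any interior point where the distribution function has a positive derivative. This follows from an exact second moment identity. In a separate part we prove the same pointwise rate for the monotone regression estimator and, when the intensities are known, for the non-parametric maximum likelihood estimator (NPMLE).

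**Keywords:** Peri-stimulus time histogram, change point, mixture models, minimax rate, monotone regression.

## 1 Introduction

The reaction of a neuron to an external event is usually displayed by the peri-stimulus time histogram (PSTH), which pools the spikes of many aligned trials. If the cell switches abruptly between two firing rates, at a time that varies between trials, the PSTH shows a gradual transition. Up to location and scale, its expected shape is the distribution function $G$ of the switching time. It is natural to ask how accurately $G$ can be recovered, and whether the individual trials permit a better rate than the PSTH does.

Mathematically, this is a mixture problem. Trial by trial estimation of the change point was considered by Commenges and Seal (1985), and models with a random change point by Joseph and Wolfson (1992) and Bélisle et al. (1998). The rate was found by Ritov, Raz and Bergman (2002), hereafter RRB. Their main result, Theorem A.2, says that the optimal rate is $n^{1/3}$ when $G$ has a bounded density that is bounded away from zero on an interval. We are not aware of a later proof.

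The argument of RRB has three components. The intensities are first estimated at rate $n^{1/2}$, by solving a system of variance equations, with a separate treatment of a degenerate case. The asymptotic theory of monotone estimators (Prakasa Rao (1970); Groeneboom (1985)) is then invoked. Finally, the lower bound uses a perturbation tuned by a transcendental equation, together with a thinning construction.

We replace these by two observations. First, the mean firing rate equals the two unknown intensities at the two ends of the window. The end bins of the PSTH therefore estimate them at rate $n^{1/3}$, which is enough. Second, an $L_2$ distance between the densities of a trial is exactly a weighted $L_2$ distance between the distribution functions of the change point. Hence *any* rearrangement of the mass of $G$ within an interval of length $n^{-1/3}$ is hard to detect, and no perturbation has to be designed.

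The tools are classical. The likelihood ratio we use appears in RRB, and earlier in the Poisson disorder problem (Galtchouk and Rozovskii (1971); see also Peskir and Shiryaev (2002)). Computing the second moment of a mixture of likelihood ratios is a standard device; see Ingster and Suslina (2003) and, for change points, Liu, Gao and Samworth (2021). The averaging step in our lower bound is a simple case of the small-ball argument, for which see Chen, Guntuboyina and Zhang (2016). Balancing the bias and variance of a histogram is textbook material. What we add is the way these tools dispose of the three components above.

## 2 Methods

The paper is theoretical, and no result of RRB is used in the proofs. The main theorem needs only the Poisson likelihood and the inequalities of Markov and Cauchy–Schwarz.

Throughout, $c$ and $C$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on the two intensities and on the bound $B$ for the density. We write $N(I)$ for the number of spikes of a trial in $I$, $N(t)=N([0,t])$, and $\mathbb P_n$ for the average over the trials. The joint law of the $n$ trials is $P_G$.

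## 3 Results

### 3.1 The model

Let $T_1,\dots,T_n$ be unobserved and i.i.d., with distribution function $G$ on $[0,1]$. Given these times, $N_1,\dots,N_n$ are independent Poisson processes on $[0,1]$, and $N_i$ has intensity $\lambda_0$ before $T_i$ and $\lambda_1$ after it. We always assume that $\lambda_0$ and $\lambda_1$ are positive and distinct, and that $G$ has a density bounded by $B$. The mean firing rate

$$\lambda(t)=\lambda_0\,(1-G(t))+\lambda_1\,G(t) \tag{3.1}$$

is then Lipschitz, with $\lambda(0)=\lambda_0$ and $\lambda(1)=\lambda_1$.

### 3.2 The algorithm

Let $k=\lfloor n^{1/3}\rfloor$ and $h=1/k$, so that $1\le nh^3\le 8$. Divide $[0,1]$ into the bins $I_j=[(j-1)h,jh]$, and let $Y_j=\mathbb P_nN(I_j)/h$ be the height of the PSTH on $I_j$. The estimator is

$$\hat G(t)=\frac{Y_j-Y_1}{Y_k-Y_1},\qquad t\in I_j. \tag{3.2}$$

Either bin may be used at a common end point, and $\hat G=0$ if $Y_k=Y_1$. Knowledge of $\lambda_0$, $\lambda_1$, $B$, or the direction of the change is not required.

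### 3.3 Mathematical background

The main theorem is proved in full in Sections A.1 and A.2. The error of $\hat G$ is $O_p(n^{-1/3})$ at each point and $O_p(n^{-1/3}\log n)$ uniformly. No estimator has a better rate at an interior point $t$ with $G'(t)>0$.

The last assertion needs a quantifier. RRB state it as $n^\alpha|\tilde G(t)-G(t)|\to\infty$ in probability, for every estimator $\tilde G$ and every $\alpha>1/3$. For a fixed $G$ this cannot hold literally, as the estimator $\tilde G\equiv G$ shows. What their proof addresses is a two-point bound, between $G$ and a sequence $G_n\to G$. We obtain that bound, and also the stated divergence in probability along a sequence $G_n\to G$.

Sections A.3 and A.4 are supplements, and the main theorem does not depend on them. They treat the two estimators considered by RRB: monotone regression, and the NPMLE with known intensities (their Theorem A.5). For each we prove the pointwise rate $n^{1/3}$, and every uniform rate $n^\alpha$ with $\alpha<1/3$.

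## 4 Discussion

The two bounds meet for a simple reason. On an interval of length $h$ a Lipschitz distribution function has room to move by order $h$. Such a move carries information of order $nh^3$ at most, even when all the trials are retained. The PSTH already resolves moves of this size once $nh^3$ is large.

We have not reproved the $n^{1/2}$ rate of RRB for the intensities, which the main theorem turns out not to need. Several change points, and the NPMLE with unknown intensities, are not treated.

## A Appendix: Mathematical background

### A.1 Model and information bounds

Reversing time replaces $T$ by $1-T$ and interchanges the intensities. It preserves bounds on the density and $L_2$ distances between distribution functions. We may therefore assume that $\lambda_0>\lambda_1$. Put

$$\rho=\lambda_0/\lambda_1>1,\qquad \phi=\lambda_0-\lambda_1>0,\qquad \kappa=\phi^2/\lambda_1 .$$

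Let $Q$ be the law of a homogeneous Poisson process with intensity $\lambda_1$. With respect to $Q$, a trial with change point $t$ has density $M_t=\rho^{N(t)}e^{-\phi t}$. A trial with a random change point thus has density

$$f_G=\int M_t\,dG(t)\ \ge\ e^{-\phi}. \tag{A.1}$$

**Lemma A.1** *For any distribution functions $F$ and $G$ on $[0,1]$,*

$$\mathrm E_Q(f_F-f_G)^2=\int_0^1\kappa e^{\kappa u}\big(F(u)-G(u)\big)^2\,du. \tag{A.2}$$

*Consequently, for any event $A$ determined by the $n$ trials,*

$$P_F(A)^2\le P_G(A)\,\exp\Big(Cn\int_0^1(F-G)^2\,du\Big). \tag{A.3}$$

**Proof.** Let $s\le t$. Under $Q$, the ratio $M_t/M_s$ has mean one and is independent of $M_s$. Hence

$$\mathrm E_QM_sM_t=\mathrm E_QM_s^2=e^{\lambda_1(\rho^2-1)s-2\phi s}=e^{\kappa s}=1+\int_0^1\kappa e^{\kappa u}\,\mathbb 1(s>u)\,\mathbb 1(t>u)\,du .$$

The last expression is symmetric in $s$ and $t$. Integrate it in both variables against $d(F-G)$, which has total mass zero. This gives (A.2).

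By (A.1) and (A.2), $\chi^2\equiv\mathrm E_Q[(f_F-f_G)^2/f_G]\le C\int(F-G)^2$. The likelihood ratio $dP_F/dP_G$ has second moment $(1+\chi^2)^n\le e^{n\chi^2}$ under $P_G$. Now (A.3) is the Cauchy–Schwarz inequality. □

### A.2 A simple estimator and the rate of convergence

**Theorem A.2** *Suppose that $\lambda_0\ne\lambda_1$ are positive and that $G$ has a density bounded by $B$. Let $\hat G$ be given by (3.2). Then:*

1. *$\hat G(t)=G(t)+O_p(n^{-1/3})$ for every $t\in[0,1]$.*
2. *$\|\hat G-G\|_\infty=O_p(n^{-1/3}\log n)$. In particular, $n^\alpha\|\hat G-G\|_\infty\xrightarrow{p}0$ for every $\alpha<1/3$.*
3. *Let $t\in(0,1)$ and $G'(t)>0$, and let $\tilde G_n$ be any estimators, which may use the intensities. There are distributions $G_n$, with densities bounded by $2B$ and $\|G_n-G\|_\infty=O(n^{-1/3})$, such that under $P_{G_n}$*
$$n^\alpha|\tilde G_n(t)-G_n(t)|\xrightarrow{p}\infty\qquad\text{for every }\alpha>1/3 .$$

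*Parts 1 and 2 hold uniformly over the distributions with density bounded by $B$.*

**Proof.** We begin with the upper bounds. The count $X=N(I_j)$ is stochastically smaller than a Poisson variable with mean $\lambda_0h$. Therefore

$$\mathrm E X^2e^X\le\sum_{d\ge1}d^2(e\lambda_0h)^d/d!\le Ch .$$

Since $e^u\le1+u+u^2e^{|u|}$, it follows that $\mathrm Ee^{\theta(X-\mathrm EX)}\le e^{C\theta^2h}$ for $|\theta|\le1$. Take $\theta=\pm1/(nh^2)$ and multiply over the trials:

$$\mathrm E\,e^{\pm(Y_j-\mathrm EY_j)/h}\le e^{C/(nh^3)}\le e^C .$$

Also, $\mathrm EY_j$ is the average of the Lipschitz function $\lambda$ over $I_j$. Hence

$$\xi_j\equiv h^{-1}\sup_{t\in I_j}|Y_j-\lambda(t)|\qquad\text{satisfies}\qquad\mathrm Ee^{\xi_j}\le C .$$

Thus $\xi_j=O_p(1)$ uniformly in $j$, and $P_G(\max_j\xi_j>\log n)\le Ck/n\to0$. By (3.1), for $t\in I_j$,

$$\hat G(t)-G(t)=\frac{\big(Y_j-\lambda(t)\big)-\big(1-G(t)\big)(Y_1-\lambda_0)-G(t)(Y_k-\lambda_1)}{Y_k-Y_1}. \tag{A.4}$$

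The numerator is at most $h(\xi_j+\xi_1+\xi_k)$ in absolute value. The denominator tends in probability to $\lambda_1-\lambda_0\neq0$. This proves 1 and 2.

We turn to the lower bound. Let $n$ be large and put $\ell=G(t+h)-G(t-h)$, so that $\ell\le2Bh$ and $\ell\ge G'(t)h$. For $v$ between $G(t-h)$ and $G(t+h)$, let $F_v$ agree with $G$ outside $(t-h,t+h)$, take the value $v$ at $t$, and be linear on each half of this interval. Then $F_v$ has a density bounded by $2B$, $\|F_v-G\|_\infty\le2Bh$, and

$$n\int_0^1(F_v-G)^2\,du\le8B^2nh^3\le C. \tag{A.5}$$

Fix $r>0$ and let $A_v=\{|\tilde G_n(t)-v|\le r\}$. By Fubini's theorem, $\int P_G(A_v)\,dv\le2r$. So there is a $v\in(G(t-h),G(t+h))$ with $P_G(A_v)\le2r/\ell$. For this $v$, (A.3) and (A.5) give

$$P_{F_v}\big(|\tilde G_n(t)-F_v(t)|\le r\big)\le C\Big(\frac{r\,n^{1/3}}{G'(t)}\Big)^{1/2}. \tag{A.6}$$

Take $r=n^{-1/3}/\log n$ and $G_n=F_v$. The right hand side tends to zero, while $n^\alpha r\to\infty$ for every $\alpha>1/3$. □

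We add three comments on part 3.

- Each $G_n$ has a positive constant density on an interval, so it belongs to the class considered by RRB. By the uniformity in part 1, $\hat G$ keeps its rate along $G_n$.
- The choice $v=G(t+h)$ gives their two-point bound. Indeed, $n^{1/3}(F_v(t)-G(t))\to G'(t)$, while the squared Hellinger distance for one trial is at most $\chi^2=O(1/n)$.
- The dependence of $G_n$ on $n$ cannot be removed, even if a fixed distribution may be chosen after the estimator. Let $\tilde G_n(t)$ be the fractional part of $1+1/2+\dots+1/n$. It comes within $1/n$ of every number in $(0,1)$ infinitely often, so for $\alpha<1$ the divergence fails at every fixed distribution.

### A.3 Monotone regression

The estimator (3.2) need not be monotone. The following inequality lets us treat estimators that are. Here $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**Lemma A.3** *Let $X(s)$ be a function of one trial which is non-decreasing and right continuous in $s$, with $0\le X(s)\le U$. Suppose that $\mathrm EU^d\le C_dq$ for $d=1,2,\dots$, where $nq\ge1$. Then for every even $p$ there is a $C_p'$, depending only on $p$ and the $C_d$, such that*

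$$\big\|\sup_s|\mathbb P_nX(s)-\mathrm EX(s)|\big\|_p\le C'_p(q/n)^{1/2}.$$

**Proof.** Let $\varepsilon_i$ be independent random signs. By symmetrization (van der Vaart and Wellner (1996), Lemma 2.3.1), the left hand side is at most $2n^{-1}\|\sup_s|\sum_i\varepsilon_iX_i(s)|\,\|_p$. Write

$$\sum_i\varepsilon_iX_i(s)=\int_0^1\sum_i\varepsilon_iU_i\,\mathbb 1\big(X_i(s)>uU_i\big)\,du .$$

Fix the data and $u$. As $s$ increases, the integrand runs through partial sums of the $\varepsilon_iU_i$, taken in a fixed order. By the inequalities of Doob and Khinchine, the largest absolute partial sum has conditional $L_p$ norm at most $C_p'(\sum U_i^2)^{1/2}$. Minkowski's inequality carries this bound through the integral. Finally, expanding the power shows that $\mathrm E(\sum U_i^2)^{p/2}\le C_p'(nq)^{p/2}$. □

We apply the lemma to the increments of $X(s)=N(s)$ and of $X(s)=\rho^{N(s)}/f_G$. In both cases the increment over an interval $I$ is at most $C\rho^{N(1)}N(I)$. Every moment of this bound is $O(|I|)$, since a trial is a thinning of a Poisson process with intensity $\lambda_0$. Let $Z=\mathbb P_nX-\mathrm EX$, and let $\omega(I)$ be the oscillation of $Z$ on $I$. Then

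$$\|\omega(I)\|_p\le C_p'(|I|/n)^{1/2},\qquad |I|\ge h. \tag{A.7}$$

Define

$$W_j=\sup\Big\{\frac{|Z(b)-Z(a)|}{b-a}:\ [a,b]\subseteq[0,1]\text{ meets }I_j,\ b-a\ge h\Big\}.$$

The intervals here with $2^lh\le b-a<2^{l+1}h$ all lie in one interval of length at most $2^{l+3}h$. Hence $\|W_j\|_p\le C_p'\sum_{l\ge0}(2^lnh)^{-1/2}\le C_p'h$. Consequently

$$W_j=O_p(h)\ \text{ uniformly in } j,\qquad \max_jW_j=O_p(h^{1-1/p})\ \text{ for every even }p. \tag{A.8}$$

Let $\hat\lambda$ be the right derivative of the least concave majorant of $\mathbb P_nN(\cdot)$. (If $\lambda_0<\lambda_1$, time is reversed first. The sign of $Y_1-Y_k$ identifies the case with probability tending to one.) Let $\bar G$ be $(Y_1-\hat\lambda)/(Y_1-Y_k)$ truncated to $[0,1]$, with $\bar G(1)=1$. Apart from the calibration and the truncation, this is the estimator of RRB.

**Proposition A.4** *Under the assumptions of Theorem A.2, $\bar G(t)=G(t)+O_p(n^{-1/3})$ for every $t$, and $n^\alpha\|\bar G-G\|_\infty\xrightarrow{p}0$ for every $\alpha<1/3$.*

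**Proof.** Take $X=N$. The slope of a concave majorant is given by

$$\hat\lambda(t)=\inf_{a\le t}\,\sup_{b>t}\ \frac{\mathbb P_nN((a,b])}{b-a}.$$

Let $t\in I_j\cap[h,1-h]$, and recall that $\lambda$ is non-increasing. The choice $a=t-h$ gives $\hat\lambda(t)\le\lambda(t-h)+W_j$. The choice $b=t+h$ gives $\hat\lambda(t)\ge\lambda(t+h)-W_j$. Now use (A.8), and (A.4) with $\hat\lambda(t)$ in place of $Y_j$. Truncation does not increase the error. For $t<h$, on the event $Y_1>Y_k$, we have $0\le\bar G(t)\le\bar G(h)$ and $0\le G(t)\le Bh$. The other end is symmetric. □

### A.4 MLE

Let $G^*$ be any maximizer of $\mathbb P_n\log f_F$ over all distributions $F$ on $[0,1]$. With $\lambda_0>\lambda_1$ and $N$ right continuous, $M_t$ is upper semi-continuous in $t$, so a maximizer exists. After time reversal this is also the convention of RRB. Their Theorem A.5 states that $G^*$ is $n^{1/3}$ consistent. We prove this in the pointwise and uniform senses of their Theorem A.2, and do not claim that $\|G^*-G\|_\infty=O_p(n^{-1/3})$.

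The proof starts from the optimality conditions of Lindsay (1983) and a basic inequality of the kind used by van de Geer (2000). The passage from a global rate to a local one follows the approach to interval censoring of Groeneboom and Wellner (1992).

**Theorem A.5** *Suppose that $\lambda_0\neq\lambda_1$ are positive and known, and that $G$ has a bounded density. Then $G^*(t)=G(t)+O_p(n^{-1/3})$ for every $t$, and $n^\alpha\|G^*-G\|_\infty\xrightarrow{p}0$ for every $\alpha<1/3$.*

**Proof.** Write $K(s)=\rho^{N(s)}$, $f=f_G$ and $S(t)=\int_{[t,1]}e^{-\phi s}\,dG(s)$. By Fubini's theorem,

$$f=S(0)+\int_{(0,1]}S\,dK,\qquad 1-G(t-)=e^{\phi t}S(t)+\phi\int_t^1e^{\phi s}S(s)\,ds. \tag{A.9}$$

The same relations hold for the quantities $f^*$ and $S^*$ defined by $G^*$. Both $f$ and $f^*$ lie in $[e^{-\phi},\rho^{N(1)}]$. Put $\Delta=S^*-S$. Since $S^*$ is non-increasing and $S$ is $B$-Lipschitz, $\Delta(s)-Bs$ is non-increasing.

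We use $Z$, $\omega$ and $W_j$ for $X=K/f$. As $\mathrm E[K(s)/f]=\mathrm E_QK(s)=e^{\phi s}$, we have $Z(s)=\mathbb P_n[K(s)/f]-e^{\phi s}$.

Differentiating the log-likelihood at $G^*$ towards the point mass at $s$ gives $\mathbb P_n[M_s/f^*]\le1$. The $G^*$-average of the left hand side is one, so equality holds $G^*$-almost everywhere. The left hand side is right continuous and strictly decreasing between spikes, so equality is possible only at $0$ and at spikes. Thus $G^*$ has finite support, and

$$\mathbb P_n[K(s)/f^*]\le e^{\phi s},\qquad\text{with equality on the support of }G^*. \tag{A.10}$$

Let $N_{jl}$ count the ordered pairs of distinct spikes of a trial with the first in $I_j$ and the second in $I_l$. With probability tending to one, for all $j$ and $l$,

$$\begin{gathered}\mathbb P_n\{N(1)=0\}\ge c,\qquad \mathbb P_n\{N(1)=N(I_j)=1\}\ge ch,\\ \mathbb P_n[\rho^{2N(1)}N(I_j)]\le Ch,\qquad \mathbb P_n[\rho^{2N(1)}N_{jl}]\le Ch^2 .\end{gathered} \tag{A.11}$$

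Indeed, the expectations satisfy bounds of this form, and the four variables have all their moments $O(q)$, with $q=1,h,h,h^2$ respectively. Apply Lemma A.3 with $X$ constant in $s$ and $p=6$. A deviation by a fixed multiple of $q$ has probability $O((nq)^{-3})=O(h^3)$, and there are $O(h^{-2})$ averages. We work from now on on the event (A.11).

*The global rate.* Let $m_j=\sup_{I_j}|\Delta|$, and put

$$R^2=h^2+\Delta(0)^2+h\sum_jm_j^2,\qquad V=\mathbb P_n\frac{(f^*-f)^2}{ff^*}.$$

A trial without spikes has $f^*-f=\Delta(0)$. A trial with a single spike, at $\tau$, has $f^*-f=\Delta(0)+(\rho-1)\Delta(\tau)$. Hence the first line of (A.11) gives

$$\Delta(0)^2+h\sum_{j=1}^k\mu_j^2\le CV,\qquad\text{where }\mu_j=\inf_{I_j}|\Delta| .$$

The monotonicity of $\Delta(s)-Bs$ gives $m_j\le\mu_{j-1}+\mu_{j+1}+2Bh$. Here $\mu_0=|\Delta(0)|$, and we may take $\mu_{k+1}=0$ because $\Delta\ge-S\ge-Bh$ on $I_k$. Therefore $R^2\le C(h^2+V)$.

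In the other direction, integrating (A.10) against $e^{-\phi s}dG(s)$ gives $\mathbb P_n[f/f^*]\le1$. The second relation of (A.9) at $t=0$ gives $\Delta(0)+\int\Delta\,de^{\phi s}=0$. Hence

$$V=\mathbb P_n\Big[\frac{f^*}{f}+\frac f{f^*}-2\Big]\le\mathbb P_n\frac{f^*-f}{f}=\Delta(0)Z(0)+\int_{(0,1]}\Delta\,dZ .$$

The variation of $\Delta$ on $I_j$ is at most $2m_j+2Bh$. After integration by parts, the contribution of $I_j$ to the integral is thus at most $(3m_j+2Bh)\,\omega(I_j)$. By the Cauchy–Schwarz inequality, (A.7), and $Z(0)=O_p(n^{-1/2})$,

$$V\le CR\Big\{|Z(0)|+\Big(h^{-1}\sum_j\omega(I_j)^2\Big)^{1/2}\Big\}=R\,O_p(h).$$

It follows that $R=O_p(h)$.

*The local rate.* For $b-a\ge2h$ let

$$D=\mathbb P_n\Big[\big(K(b)-K(a)\big)\Big(\frac1f-\frac1{f^*}\Big)\Big]=\mathbb P_n\frac{(K(b)-K(a))(f^*-f)}{ff^*}.$$

By (A.10), $D\le Z(b)-Z(a)$ if $b$ is a support point of $G^*$, and $D\ge Z(b)-Z(a)$ if $a$ is.

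Suppose that $\Delta\ge x>0$ on $(a,b]$. Split $f^*-f=\Delta(0)+\int\Delta\,dK$ into $\int_{(a,b]}\Delta\,dK$ and the rest. The first part makes a non-negative contribution to $D$ in every trial. The interval $(a,b]$ covers at least $(b-a)/(3h)$ bins, so the single-spike trials alone contribute at least $cx(b-a)$.

For the rest, note that each jump of $K$ is at most $\rho^{N(1)}$, and that $(a,b]$ meets at most $2(b-a)/h$ bins. By the second line of (A.11), the contribution of the rest is in absolute value at most

$$C\,\frac{b-a}{h}\Big(h|\Delta(0)|+h^2\sum_lm_l\Big)\le CR(b-a).$$

Thus $D\ge(cx-CR)(b-a)$. In the same way, $D\le-(cx-CR)(b-a)$ if $\Delta\le-x$ on $(a,b]$.

Now fix $t\in I_j$, and suppose that $x=|\Delta(t)|-2Bh$ is positive.

- Let $\Delta(t)>0$. If $t<2h$, then $x\le\Delta(0)\le R$. Otherwise take $a=t-2h$, and let $b$ be the first support point of $G^*$ in $[t,1]$, which exists because $S^*(t)>0$. On $(a,b]$ we have $S^*\ge S^*(t)$ and $S\le S(t)+2Bh$, so $\Delta\ge x$. Hence $cx-CR\le W_j$.
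- Let $\Delta(t)<0$. Then $S(t)>2Bh$, so $b=t+2h<1$. If $G^*$ has no support point in $[0,t)$, then $\Delta(t)\ge\Delta(0)$, and $x\le R$. Otherwise let $a$ be the last such point. On $(a,b]$ we have $S^*\le S^*(t)$ and $S\ge S(t)-2Bh$, so $\Delta\le-x$. Again $cx-CR\le W_j$.

In all cases $|\Delta|\le C(W_j+R)$ on $I_j$. Since $\int_0^1|\Delta|\le R$, (A.9) gives $|G^*(t-)-G(t)|\le C(W_j+R)$ on $I_j$. Taking limits from the right gives the same bound for $G^*(t)$ on $[(j-1)h,jh)$, and there is no error at $t=1$. The theorem follows from (A.8) and $R=O_p(h)$. □
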